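\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[scale=0.75]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{excont}{Example 1 (continued)}
\newtheorem{remark}{Remark}

\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\SHIQ}{\ensuremath{\mathcal{SHIQ}}}
\newcommand{\KB}{\mathcal{KB}}
\newcommand{\TB}{\mathcal{T}}
\newcommand{\DB}{\mathcal{D}}
\newcommand{\SB}{\mathcal{S}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\OI}{\mathcal{O}}
\newcommand{\subs}{\sqsubseteq}
\newcommand{\dsubs}{\mathrel{\substack{\textstyle\sqsubset\\[-0.3ex]\textstyle\sim}}}
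\newcommand{\rat}{\models_{\mathsf{rat}}}
\newcommand{\nrat}{\not\models_{\mathsf{rat}}}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\mat}{\mathsf{mat}}
\newcommand{\df}[1]{\textbf{#1}}
\newcommand{\Bird}{\mathsf{Bird}}
\newcommand{\Peng}{\mathsf{Penguin}}
\newcommand{\Flies}{\mathsf{Flies}}

\title{Tight Bounds on the Number of Classical Checks\\ for Rational Entailment in Defeasible \ALC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a defeasible \ALC\ knowledge base with $n$ defeasible inclusions and no ABox, Britz et al.\ decide rational entailment with $O(n^3)$ classical subsumption checks, and the method of Giordano et al.\ uses $O(n^2)$. We determine how many checks are needed. Suppose that the classical TBox is a black box, which can be extended but not inspected. Then the optimal deterministic worst-case number is exactly $\lceil\log_2(2n+2)\rceil$. The upper bound uses a linear translation with one new role name, requires no prior ranking of the inclusions, and also holds for logics such as \SHIQ. If the checks must be in \ALC\ and may use no new role name, the optimum is $\Theta(n^2)$, even for randomised procedures. Finally, if the TBox may be inspected, rational entailment in \ALC\ reduces to a single classical check of linear size.
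\end{abstract}

\section{Introduction}\label{Sec:Intro}

An ontology written in a description logic (DL)~\cite{BaaderEtAl2017} admits no exceptions to its axioms. If it says that birds fly, that penguins are birds and that penguins do not fly, then it says that there are no penguins. The preferential approach of Kraus, Lehmann and Magidor~\cite{KrausEtAl1990,LehmannMagidor1992} avoids this outcome by reading some axioms as statements about typical cases. Its basic notion of consequence, \emph{rational closure}, has been developed for DLs by several groups~\cite{Bonatti2019,BritzEtAl2019,CasiniStraccia2010,GiordanoEtAl2015}.

Much of the appeal of rational closure is that a classical reasoner can compute it. The main algorithmic theorem of Britz, Casini, Meyer, Moodley, Sattler and Varzinczak~\cite[Theorem~5 and its corollary]{BritzEtAl2019} makes this precise for \ALC. Their semantic notion of \emph{rational entailment} agrees with rational closure, and it is decided by $O(n^3)$ classical subsumption checks of linear size, where $n$ is the number of defeasible inclusions. Giordano et al.~\cite{GiordanoEtAl2018,GiordanoEtAl2014} encode the preference order by a new role, which brings the number to $O(n^2)$. Both procedures start by ranking all the defeasible inclusions. Both also treat the classical TBox as a \emph{black box}: they add axioms to it and call the reasoner, but never look inside it. We know of no subquadratic bound for procedures of this kind.

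Our aim is to find the optimal number of checks. It turns out to depend on what a procedure is allowed to do, and we prove the following for \ALC\ knowledge bases without an ABox.
\begin{enumerate}
\item[(\emph{i})] For deterministic black-box procedures, $\lceil\log_2(2n+2)\rceil$ checks are sufficient and, in the worst case, necessary (Theorem~\ref{Thm:Log}). The count includes all preprocessing. Thus 21 checks answer a query against a million defeasible inclusions.
\item[(\emph{ii})] For black-box procedures whose checks are in \ALC\ and use no new role name, the optimum is $\Theta(n^2)$, with or without randomisation (Theorems~\ref{Thm:QuadUpper} and~\ref{Thm:QuadLower}). It is attained by leaving out checks from the ranking algorithm of Britz et al. Since the procedure in (\emph{i}) needs only one new role name, that one name makes an exponential difference.
\item[(\emph{iii})] If the TBox may be inspected, a single check of linear size is sufficient (Theorem~\ref{Thm:One}).
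\end{enumerate}
The upper bounds in (\emph{i}) and (\emph{ii}) hold for extensions of \ALC\ that are closed under disjoint unions and have the countable-model property. All the bounds concern the number and the size of the checks. The decision problem for \ALC\ is \textsc{exptime}-complete whichever procedure is used.

Section~\ref{Sec:Prelim} fixes the notation and recalls rational entailment. Section~\ref{Sec:Ranks} shows that ranks can be read off one classical TBox. Section~\ref{Sec:Checking} presents the three procedures and the lower bounds. Section~\ref{Sec:Related} compares them with earlier work, and Section~\ref{Sec:Conclusion} concludes. The proofs are in the appendix.

\section{Logical preliminaries}\label{Sec:Prelim}

We assume infinite supplies of concept names and role names. Concepts of \ALC\ are formed from concept names, $\top$ and $\bot$ by means of $\lnot$, $\sqcap$, $\sqcup$, $\exists r$ and $\forall r$, and are evaluated in interpretations $\I=\langle\Delta^\I,\cdot^\I\rangle$ as usual. A \emph{TBox} is a finite set of general concept inclusions (GCIs) $C\subs D$, and $\models$ denotes classical entailment. The \emph{size} $\|\cdot\|$ of an expression is its number of symbol occurrences, where a name counts as one symbol.

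We call an extension of \ALC\ \emph{union-closed} if it has the following properties.
\begin{itemize}
\item Its semantics is invariant under isomorphism, and reinterpreting a name does not affect expressions in which that name does not occur.
\item In a disjoint union of interpretations, an object belongs to the same concepts as in its own component, and a TBox that holds in every component holds in the union.
\item A concept that is satisfiable w.r.t.\ a TBox has an instance in a countable model of it.
\end{itemize}
Examples are \ALC\ and \SHIQ, with role axioms counted as part of the TBox. Unless a statement mentions \ALC, it is about an arbitrary union-closed DL.

\medskip
The defeasible notions are those of Britz et al.~\cite{BritzEtAl2019}. A \emph{defeasible concept inclusion} (DCI) is an expression $\delta=C_\delta\dsubs D_\delta$, with \emph{antecedent} $C_\delta$. An object \emph{violates} $\delta$ if it is an instance of $C_\delta\sqcap\lnot D_\delta$. A \emph{defeasible knowledge base} $\KB=\TB\cup\DB$ consists of a TBox $\TB$ and a finite set $\DB$ of DCIs. Throughout, $n=|\DB|$.

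A \emph{modular interpretation} is an interpretation with a strict partial order $\prec$ on its domain, such that incomparability is transitive and every non-empty concept extension has a minimal element. The incomparability classes are then linearly ordered by $\prec$. A DCI $C\dsubs D$ holds if all minimal instances of $C$ are instances of $D$, and GCIs keep their classical meaning. The interpretation is \emph{ranked} if there is a \emph{height} function $h$ onto an initial segment of $\mathbb N$ with $x\prec y$ iff $h(x)<h(y)$.

\begin{definition}[Rational Entailment]
Fix a countably infinite set $\Delta$. The \df{big ranked model} $\OI$ of $\KB$ is the disjoint union of all ranked models of $\KB$ with domain $\Delta$, in which every object keeps its height. We write $\KB\rat C\dsubs D$ if $C\dsubs D$ holds in $\OI$. If $\KB$ has no such model, it rationally entails every DCI.
\end{definition}

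A GCI $C\subs D$ holds exactly when $C\sqcap\lnot D\dsubs\bot$ does, so we only consider queries that are DCIs.

\begin{definition}[Rank and Rational Closure]
A concept is \df{exceptional} in a knowledge base if, in every modular model of it, no minimal object of the domain is an instance of the concept. Let $\DB^0=\DB$, and let $\DB^{i+1}$ consist of those $\delta\in\DB^i$ for which $C_\delta$ is exceptional in $\TB\cup\DB^i$. The \df{rank} of $E$, written $\rank(E)$, is the least $i$ such that $E$ is not exceptional in $\TB\cup\DB^i$, or $\infty$ if there is none. The \df{rational closure} of $\KB$ contains $C\dsubs D$ if $\rank(C\sqcap D)<\rank(C\sqcap\lnot D)$ or $\rank(C)=\infty$.
\end{definition}

\begin{example}\label{Ex:Birds}
Let $\TB=\{\Peng\subs\Bird\}$ and $\DB=\{\Bird\dsubs\Flies,\ \Peng\dsubs\lnot\Flies\}$. The concepts $\Bird$, $\Peng$ and $\Peng\sqcap\Flies$ have ranks $0$, $1$ and $2$.
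\end{example}

\section{Ranks in a classical TBox}\label{Sec:Ranks}

The definition of rank is iterative, and each stage depends on the outcome of the one before. In this section we remove the iteration.

\subsection{A linear translation}

A DCI says that any object violating it has an instance of the antecedent below it. We let a new role point to that instance, as in the encoding of Giordano et al.~\cite{GiordanoEtAl2014}, and then measure the length of the paths along this role.

\begin{definition}[Classical Translation]
Let $s$ be a role name that occurs neither in $\KB$ nor in the concepts being queried. Put $H_{-1}=\bot$ and $H_i=\forall s.H_{i-1}$ for $i\geq0$. The \df{classical translation} of $\KB$ is the TBox
\[
\KB^\sharp\;=\;\TB\;\cup\;\{C_\delta\subs D_\delta\sqcup\exists s.C_\delta\mid\delta\in\DB\}\;\cup\;\{\top\subs H_n\}.
\]
\end{definition}

An object is in $H_i$ iff every $s$-path starting from it has at most $i$ edges. The translation has size $O(\|\KB\|)$, and no reasoning is needed to write it down. Nevertheless, it determines the rank of every concept.

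\begin{theorem}[Ranks as Path Lengths]\label{Thm:Translation}
For every concept $E$ not containing $s$ and every $i\geq0$,
\[
\rank(E)\leq i\quad\text{iff}\quad\KB^\sharp\not\models E\sqcap H_i\subs\bot.
\]
Every finite rank is at most $n$.
\end{theorem}

\begin{excont}
Besides $\TB$, the translation contains
\[
\Bird\subs\Flies\sqcup\exists s.\Bird,\qquad
\Peng\subs\lnot\Flies\sqcup\exists s.\Peng,\qquad
\top\subs H_2.
\]
Every penguin has an $s$-successor, so $\Peng\sqcap H_0$ is unsatisfiable. A flying penguin has a penguin as an $s$-successor, so $\Peng\sqcap\Flies\sqcap H_1$ is unsatisfiable too.
\end{excont}

\subsection{A correspondence result}

The next lemma is the characterisation of Britz et al.~\cite[Theorem~4]{BritzEtAl2019}, stated for union-closed DLs (see also Bonatti~\cite{Bonatti2019}). We include a proof to keep the paper self-contained.

\begin{lemma}\label{Lem:Criterion}
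$\KB\rat C\dsubs D$ iff $C\dsubs D$ is in the rational closure of $\KB$. Moreover, $\rank(C)\leq\rank(C\sqcap\lnot D)$, and
\[
\KB\nrat C\dsubs D\quad\text{iff}\quad\rank(C)=\rank(C\sqcap\lnot D)<\infty.
\]
\end{lemma}

The two ranks can be compared in a single search. Given a query $C\dsubs D$, define concepts $W_0,\ldots,W_{2n}$ by
\[
W_{2i}=C\sqcap\bigl(H_{i-1}\sqcup(\lnot D\sqcap H_i)\bigr)\quad(0\leq i\leq n),
\qquad
W_{2i+1}=C\sqcap H_i\quad(0\leq i<n).
\]

\begin{theorem}[Parity Characterisation]\label{Thm:Parity}
Let $p$ be the number of indices $k\in\{0,\ldots,2n\}$ with $\KB^\sharp\models W_k\subs\bot$. Then $\KB^\sharp\models W_k\subs\bot$ iff $k<p$, and $\KB\rat C\dsubs D$ iff $p$ is odd.
\end{theorem}

\begin{excont}
For the query $\Peng\dsubs\lnot\Flies$, the concepts $W_0$, $W_1$ and $W_2$ are unsatisfiable, while $W_3=\Peng\sqcap H_1$ is satisfiable. So $p=3$, and the query is rationally entailed.
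\end{excont}

\section{Rational entailment checking}\label{Sec:Checking}

We now count classical checks. We begin with procedures that leave the TBox unread, then forbid new roles, and finally lift both restrictions.

\subsection{Black-box procedures}\label{Sec:BlackBox}

\begin{definition}[Black-Box Procedure]
A \df{black-box procedure} is given $\DB$, a query, and a finite signature $\Sigma$ containing all names in $\KB$ and in the query. It is not given $\TB$. It may adaptively make \df{checks}, that is, ask whether $\TB\cup\SB\models E\subs F$ for a TBox $\SB$ and concepts $E,F$ of its choice. For every $\TB$ over $\Sigma$, it must decide whether $\TB\cup\DB$ rationally entails the query.
\end{definition}

A \emph{randomised} procedure with $q$ checks makes at most $q$ checks on every run, and answers correctly with probability at least $2/3$ on every input. Our lower bounds place no limit on computation time or on the size of the checks. The procedures giving our upper bounds are deterministic, run in polynomial time apart from the checks, and only make checks of linear size.

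Theorem~\ref{Thm:Parity} allows us to find $p$ by binary search. Our main result says that this is optimal for every $n$.

\begin{theorem}[Optimal Number of Checks]\label{Thm:Log}
Let $n\geq0$, and consider knowledge bases with $n$ DCIs in a union-closed DL.
\begin{enumerate}
\item The least worst-case number of checks with which a deterministic black-box procedure decides rational entailment is exactly $\lceil\log_2(2n+2)\rceil$.
\item More generally, there is a deterministic black-box procedure working in $t$ rounds, with at most $w_j$ simultaneous checks in round $j$, iff $\prod_{j=1}^{t}(w_j+1)\geq 2n+2$.
\item Every randomised black-box procedure needs at least $\log_2(2n+2)-\log_2 3$ checks.
\item There is a deterministic black-box procedure that makes at most $2\lceil\log_2(2k+2)\rceil$ checks whenever the antecedent of the query has finite rank $k$.
\end{enumerate}
In the upper bounds, all checks are made against the one TBox $\KB^\sharp$. The lower bounds already hold for knowledge bases and queries without roles.
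\end{theorem}

In particular, a non-adaptive deterministic procedure needs exactly $2n+1$ checks. The bound in item~4 does not depend on $n$.

\subsection{Procedures without new roles}\label{Sec:NoRoles}

The algorithm of Britz et al.\ introduces no role name, so it is natural to ask whether $s$ is needed.

\begin{definition}[Role-Preserving Procedure]
A black-box procedure is \df{role-preserving} if all role names in its checks belong to $\Sigma$. It may use new concept names.
\end{definition}

We first save a factor of $n$ within this class. For $\E\subseteq\DB$, let $\mat(\E)=\bigsqcap_{\delta\in\E}(\lnot C_\delta\sqcup D_\delta)$, where the empty conjunction is $\top$. For $\X\subseteq\DB$, put
\begin{gather*}
\TB_\X=\TB\cup\{C_\delta\subs D_\delta\mid\delta\in\DB\setminus\X\},\\
\E^\X_0=\X,\qquad
\E^\X_{i+1}=\{\delta\in\E^\X_i\mid\TB_\X\models\mat(\E^\X_i)\subs\lnot C_\delta\},\qquad
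\E^\X_\infty=\textstyle\bigcap_i\E^\X_i.
\end{gather*}
The ranking algorithm of Britz et al.\ starts with $\X=\DB$. In each \emph{pass} it computes the sets $\E^\X_i$ from scratch and removes $\E^\X_\infty$ from $\X$. It stops when nothing is removed.

\begin{remark}
This can take cubically many checks. Take the $2k$ DCIs $A_j\dsubs B_j$ and $A'_j\dsubs B'_j$ for $1\leq j\leq k$. Let $\TB$ consist of $B'_1\subs\bot$ and, for $j<k$, the GCIs $A_{j+1}\subs A_j\sqcap\lnot B_j$ and $B'_{j+1}\subs\exists r.A'_j$. For $j\leq k$, pass $j$ removes only $A'_j\dsubs B'_j$, and it spends $k(k+1)/2$ checks on the unprimed DCIs.
\end{remark}

The saving comes from the fact that the level reached by a DCI never drops from one pass to the next. Algorithm~\ref{Alg:Ranking} stores this level as $\ell(\delta)$ and skips all checks below it.

\begin{algorithm}[ht]
\caption{IncrementalRanking($\KB$)}\label{Alg:Ranking}
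\KwIn{$\KB=\TB\cup\DB$}
\KwOut{$\X\subseteq\DB$ and a level $\ell(\delta)$ for each $\delta\in\X$}
$\X:=\DB$, and $\ell(\delta):=0$ for all $\delta\in\DB$\;
\Repeat{$\E_i=\emptyset$}{
  $i:=0$, and $\E_0:=\X$\;
  \Repeat{$\E_i=\E_{i-1}$}{
    \ForEach{$\delta\in\E_i$ with $\ell(\delta)=i$}{
      \If{$\TB_\X\models\mat(\E_i)\subs\lnot C_\delta$}{$\ell(\delta):=i+1$\;}
    }
    $\E_{i+1}:=\{\delta\in\E_i\mid\ell(\delta)>i\}$\;
    $i:=i+1$\;
  }
  $\X:=\X\setminus\E_i$\;
}
\Return{$(\X,\ell)$}
\end{algorithm}

\begin{theorem}[Quadratic Upper Bound]\label{Thm:QuadUpper}
Algorithm~\ref{Alg:Ranking} makes at most $n^2$ checks. In every union-closed DL, it yields a deterministic role-preserving procedure that decides rational entailment with at most $n^2+\lceil\log_2(2n+2)\rceil$ checks.
\end{theorem}

In \ALC, more elaborate checks can improve on this by a constant factor at most.

\begin{theorem}[Quadratic Lower Bound]\label{Thm:QuadLower}
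Let $n\geq34$. Every deterministic or randomised role-preserving procedure for \ALC\ whose checks are in \ALC\ needs more than $\lfloor n/17\rfloor^2$ checks in the worst case. This holds even if $\TB$ has size $O(n^2)$ and contains only one role name.
\end{theorem}

\subsection{A single check}\label{Sec:One}

By Lemma~\ref{Lem:Criterion}, a query fails when one concept has a low rank and another has a high rank. Theorem~\ref{Thm:Translation} turns the first condition into satisfiability and the second into unsatisfiability. To combine them in one check, we exchange satisfiability and unsatisfiability at linear cost. This is the step that has to read the TBox.

\begin{lemma}[Complementation]\label{Lem:Dual}
Given an \ALC\ TBox $\SB$ and \ALC\ concepts $G_0,\ldots,G_n$, one can compute in polynomial time an \ALC\ TBox $\SB^{d}$ and concepts $N_0,\ldots,N_n$, all over new names and of total size $O(\|\SB\|+\sum_i\|G_i\|)$, such that $N_i$ is satisfiable w.r.t.\ $\SB^d$ iff $G_i$ is unsatisfiable w.r.t.\ $\SB$.
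\end{lemma}

\begin{theorem}[One Check of Linear Size]\label{Thm:One}
Given a defeasible \ALC\ knowledge base $\KB$ and \ALC\ concepts $C,D$, one can compute in polynomial time an \ALC\ TBox $\TB'$ and a concept $N$, of total size $O(\|\KB\|+\|C\|)$, such that
\[
\KB\rat C\dsubs D\quad\text{iff}\quad\TB'\models C\sqcap N\subs D.
\]
\end{theorem}

A single check of \emph{polynomial} size already exists for general reasons, since both problems are \textsc{exptime}-complete. Theorem~\ref{Thm:One} adds an explicit check that obeys the same linear size bound as each of the $O(n^3)$ checks of Britz et al.

\section{Related work}\label{Sec:Related}

Rational closure is due to Lehmann and Magidor~\cite{LehmannMagidor1992}. Casini and Straccia~\cite{CasiniStraccia2010} proposed to compute it in \ALC\ by materialisation. Britz et al.~\cite{BritzEtAl2019} supplied the semantics used here, together with the outer loop that deals with DCIs of infinite rank. Procedures built on classical reasoners have also been given for nominal-safe $\mathcal{ELO}_\bot$~\cite{CasiniEtAl2019} and, recently, for DL-Lite~\cite{CasiniStraccia2026}. Our translation uses disjunction and value restrictions, so it does not stay within these lightweight logics.

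\medskip
The closest earlier work is that of Giordano et al.~\cite{GiordanoEtAl2018,GiordanoEtAl2014,GiordanoEtAl2015}. The idea of representing preference by a new role is theirs. They use it to encode monotonic entailment, and then carry out the iterative definition of rank, with one check for each exceptionality test. Theorem~\ref{Thm:Translation} shows that bounding the depth along such a role makes the iteration unnecessary. Theorem~\ref{Thm:QuadLower} shows that no black-box procedure with \ALC\ checks obtains a comparable saving without a new role. Bonatti~\cite{Bonatti2019} identified closure under disjoint unions as the property on which rational closure depends, and we do not claim this level of generality as new.

\medskip
In propositional logic, Eiter and Lukasiewicz~\cite{EiterLukasiewicz2000} showed that the corresponding problem, $z$-entailment, is $\mathrm{P}^{\mathrm{NP}}_{\parallel}$-complete. Logarithmically many satisfiability tests therefore suffice there. That result is the propositional precursor of our logarithmic bound, but it involves neither roles nor a black-box TBox. Binary search over a ranking that has already been computed appears in work on propositional implementations~\cite{Hamilton2021}.

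\medskip
Several of our proofs adapt known techniques. The lower bound in Theorem~\ref{Thm:Log} is a mind-change argument, as in the theory of bounded queries~\cite{Beigel1991}. The levels in Algorithm~\ref{Alg:Ranking} behave like progress measures for parity games~\cite{Jurdzinski2000}. Hiding an ordering from the procedure, as we do for Theorem~\ref{Thm:QuadLower}, is in the spirit of Parys's black-box lower bound for nested fixed points~\cite{Parys2013}. Randomisation is handled by Yao's averaging argument~\cite{Yao1977}. Lemma~\ref{Lem:Dual} combines Pratt's elimination of Hintikka sets~\cite{Pratt1979} with Ladner's encoding of a tree of truth assignments~\cite{Ladner1977}.

\section{Concluding remarks}\label{Sec:Conclusion}

For defeasible \ALC\ knowledge bases with $n$ DCIs and no ABox, we have replaced the cubic and quadratic bounds on the number of classical checks by optimal ones:
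\begin{enumerate}
\item exactly $\lceil\log_2(2n+2)\rceil$ checks for deterministic black-box procedures;
\item $\Theta(n^2)$ checks for role-preserving procedures with checks in \ALC;
\item one check of linear size when the TBox may be inspected.
\end{enumerate}

Algorithm~\ref{Alg:Ranking} only leaves out checks made by the algorithm of Britz et al., so it never gives the reasoner more work. The checks in the other two procedures are fewer but may be individually harder, and we have not evaluated them experimentally. Two theoretical questions remain: the right constant in the quadratic bound, and the optimal number of black-box checks when these must stay within a Horn DL.

\appendix

\section{Proofs of results in Section~\ref{Sec:Ranks}}

Auxiliary statements that appear only in the appendix carry a $(*)$.

\begin{definition}[$*$]
A \df{graded model} of $\KB$ is a pair $(\I,h)$, where $\I$ is a model of $\TB$ and $h:\Delta^\I\to\mathbb N$, such that whenever $x$ violates some $\delta\in\DB$, there is a \df{witness} $y\in C_\delta^\I$ with $h(y)<h(x)$. We call $h(x)$ the \df{grade} of $x$. We write $\mu_\KB(E)$, or $\mu(E)$, for the least grade of an instance of $E$ in any graded model of $\KB$, with $\mu(E)=\infty$ if there is no such instance.
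\end{definition}

Every ranked model is a graded model. Conversely, a graded model becomes a ranked model when the grades that occur are renumbered $0,1,\ldots$ in increasing order, and this raises no grade.

\begin{lemma}[$*$]\label{Lem:Compress}
If $\mu(E)$ is finite, it is attained in a graded model whose grades are all at most $n$. Moreover, $E$ is not exceptional in $\KB$ iff $\mu(E)=0$.
\end{lemma}

\begin{proof}
Take a modular model of $\KB$. For each $\delta\in\DB$ whose antecedent is non-empty, mark the incomparability class containing the minimal instances of $C_\delta$. Let $h(x)\leq n$ be the number of marked classes strictly below $x$. Suppose that $x$ violates $\delta$, and let $y$ be a minimal instance of $C_\delta$. Since $x$ is not a minimal instance of $C_\delta$, we have $y\prec x$. The class of $y$ is marked, so $h(y)<h(x)$. Thus $h$ gives a graded model.

If the modular model was induced by a grading $g$, then $h(x)\leq g(x)$ for all $x$, because at most $g(x)$ classes lie below $x$. This proves the first claim. Minimal objects of the domain receive grade $0$, so a concept $E$ that is not exceptional has $\mu(E)=0$. Conversely, an object of grade $0$ is minimal in the induced modular model.
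\end{proof}

\begin{lemma}[$*$]\label{Lem:RankMu}
$\rank(E)=\mu(E)$ for every concept $E$.
\end{lemma}

\begin{proof}
Let $\DB_{\geq i}=\{\delta\in\DB\mid\mu(C_\delta)\geq i\}$. We claim that
\begin{equation}\label{Eq:Shift}
\mu(E)\leq i\quad\text{iff}\quad\mu_{\TB\cup\DB_{\geq i}}(E)=0.
\end{equation}
For the only-if part, take a graded model $(\I,h)$ of $\KB$ with an instance of $E$ of grade at most $i$, and put $h'=\max(h-i,0)$. If $x$ violates $\delta\in\DB_{\geq i}$ and $y$ is a witness, then $i\leq h(y)<h(x)$, so $h'(y)<h'(x)$. Hence $(\I,h')$ is a graded model of $\TB\cup\DB_{\geq i}$ with an instance of $E$ of grade $0$.

For the if part, let $(\J,g)$ be a graded model of $\TB\cup\DB_{\geq i}$ with an instance of $E$ of grade $0$. For each $\delta\in\DB\setminus\DB_{\geq i}$, choose a graded model $(\I_\delta,h_\delta)$ of $\KB$ with an instance $y_\delta$ of $C_\delta$ of grade less than $i$. Form the disjoint union of these models and $(\J,g+i)$. It satisfies $\TB$. A violation in $\J$ of some $\delta\notin\DB_{\geq i}$ has the witness $y_\delta$. Every other violation has a witness in its own component. So the union is a graded model of $\KB$, and $\mu(E)\leq i$.

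By~\eqref{Eq:Shift} and Lemma~\ref{Lem:Compress}, $E$ is exceptional in $\TB\cup\DB_{\geq i}$ iff $\mu(E)>i$. Induction on $i$ now gives $\DB^i=\DB_{\geq i}$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Translation}]
By Lemma~\ref{Lem:RankMu} we may replace $\rank$ by $\mu$. The bound on finite ranks is then part of Lemma~\ref{Lem:Compress}.

For the only-if part, take a graded model $(\I,h)$ with all grades at most $n$ and an instance $x$ of $E$ with $h(x)\leq i$. Reinterpret $s$ as $\{(y,z)\mid h(z)<h(y)\}$. This affects neither $\TB$, nor $E$, nor the concepts in $\DB$. The witnesses ensure that each $C_\delta\subs D_\delta\sqcup\exists s.C_\delta$ holds. An $s$-path from $y$ has at most $h(y)$ edges, so $\top\subs H_n$ holds and $x$ is in $H_i$.

For the if part, let $\I$ be a model of $\KB^\sharp$ with an instance $x$ of $E\sqcap H_i$. Let $h(y)$ be the greatest number of edges of an $s$-path from $y$. It exists because $\top\subs H_n$ holds. If $y$ violates $\delta$, then $y$ has an $s$-successor $z\in C_\delta^\I$, and $h(z)<h(y)$. So $(\I,h)$ is a graded model with $h(x)\leq i$.
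\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:Criterion}]
If $\KB$ has no graded model, then it has no ranked model and all ranks are infinite, so the claims hold. Assume that it has one. We show that the least height of an instance of a concept $E$ in $\OI$ is $\mu(E)$, taking this height to be $\infty$ if there is no instance.

The height is at least $\mu(E)$, since the components of $\OI$ are graded models. Conversely, let $\mu(E)=i<\infty$. By Theorem~\ref{Thm:Translation}, $E\sqcap H_i$ has an instance in a model of $\KB^\sharp$, which may be taken to be countable. By forming the disjoint union of countably many copies and renaming the objects, we may take its domain to be $\Delta$. Grade it by path length as above and renumber the grades. The result is a component of $\OI$ with an instance of $E$ of height at most $i$. (For $E=\top$, this shows that $\OI$ has a component.)

It follows that $C\dsubs D$ fails in $\OI$ iff $\mu(C\sqcap\lnot D)=\mu(C)<\infty$. The remaining claims follow from Lemma~\ref{Lem:RankMu} and the identity $\mu(C)=\min\{\mu(C\sqcap D),\mu(C\sqcap\lnot D)\}$.
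\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Parity}]
Since $H_{i-1}\subs H_i$ is valid, so is $W_k\subs W_{k+1}$. Hence the unsatisfiable concepts are exactly $W_0,\ldots,W_{p-1}$.

If $\rank(C)=\infty$, then every $W_k$ is unsatisfiable by Theorem~\ref{Thm:Translation}. So $p=2n+1$, and the query is entailed. Now let $\rank(C)=i\leq n$. Then $C\sqcap H_{i-1}$ is unsatisfiable and $C\sqcap H_i$ is satisfiable, so $p\in\{2i,2i+1\}$. Furthermore, $p=2i$ iff $W_{2i}$ is satisfiable, iff $C\sqcap\lnot D\sqcap H_i$ is satisfiable, iff $\rank(C\sqcap\lnot D)\leq i$. By Lemma~\ref{Lem:Criterion}, this holds iff the query is not entailed.
\end{proof}

\section{Proof of Theorem~\ref{Thm:Log}}

\subsection{Upper bounds}

By Theorem~\ref{Thm:Parity}, it suffices to find $p\in\{0,\ldots,2n+1\}$, and one check against $\KB^\sharp$ tells us whether $p\leq k$. (For $k>2n$ no check is needed.) With $w$ simultaneous checks, an interval of at most $(w+1)M$ candidates can be narrowed to an interval of at most $M$. This proves the if part of item~2. Taking every $w_j=1$ gives the upper bound in item~1.

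For item~4, ask whether $p\leq2^t-1$ for $t=0,1,\ldots$ until the answer is yes. This happens at $t=\lceil\log_2(p+1)\rceil$, after at most $t+1$ checks. If $t\geq1$, at most $2^{t-1}$ candidates remain, and $t-1$ further checks determine $p$. The total is at most $\max(1,2t)$. If $\rank(C)=k$, then $p\leq2k+1$ by the proof of Theorem~\ref{Thm:Parity}, and the bound follows.

\subsection{Lower bounds}

Let $\DB=\{A_j\dsubs B_j\mid1\leq j\leq n\}$ and let the query be $A\dsubs B$, where all the concept names are distinct. Let $\Sigma$ consist of these names. Put $V_0=\top$, $V_j=A_j\sqcap\lnot B_j$ for $1\leq j\leq n$, and $V_{n+1}=\bot$. For $0\leq i\leq n$, define
\begin{align*}
\TB_{2i}&=\{A_j\subs V_{j-1}\mid1\leq j\leq n\}\cup\{A\subs V_i\},\\
\TB_{2i+1}&=\TB_{2i}\cup\{A\sqcap\lnot B\subs V_{i+1}\}.
\end{align*}

\begin{lemma}[$*$]\label{Lem:Chain}
For $0\leq k\leq2n$, every model of $\TB_{k+1}$ is a model of $\TB_k$. For $0\leq k\leq 2n+1$, we have $\TB_k\cup\DB\rat A\dsubs B$ iff $k$ is odd.
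\end{lemma}

\begin{proof}
The GCIs $A_j\subs V_{j-1}$ entail $V_{i+1}\subs V_i$, which gives the first claim.

Let $1\leq j\leq n$. In a graded model of $\TB_k\cup\DB$, an instance of $V_j$ has a witness in $A_j$, and hence in $V_{j-1}$. By induction, $\mu(V_j)\geq j$, and this also holds for $j=0$ and $j=n+1$. So $\mu(A)\geq i$ if $k=2i$, and $\mu(A\sqcap\lnot B)\geq i+1$ if $k=2i+1$.

Now take objects $x_0,\ldots,x_n$ with $h(x_l)=l$. Interpret $A_j$ as $\{x_{j-1},\ldots,x_n\}$ and $B_j$ as $\{x_{j-1}\}$. Then $V_j$ is interpreted as $\{x_j,\ldots,x_n\}$. So $A_j\subs V_{j-1}$ holds, and $x_{j-1}$ is a witness for every violation of $A_j\dsubs B_j$. Interpret $A$ as $\{x_i\}$. With $B$ empty we obtain a graded model of $\TB_{2i}\cup\DB$, so $\mu(A\sqcap\lnot B)\leq i$ if $k=2i$. With $B$ interpreted as $\{x_i\}$ we obtain one of $\TB_{2i+1}\cup\DB$, so $\mu(A)\leq i$ if $k=2i+1$. Lemmas~\ref{Lem:Criterion} and~\ref{Lem:RankMu} give the second claim.
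\end{proof}

By Lemma~\ref{Lem:Chain} and the monotonicity of $\models$, the indices $k$ for which a given check $\TB_k\cup\SB\models E\subs F$ succeeds form a final segment of $\{0,\ldots,2n+1\}$. A round of $w$ checks therefore splits an interval of indices into at most $w+1$ intervals, on each of which the answers are constant. After $t$ rounds, a deterministic procedure has split $\{0,\ldots,2n+1\}$ into at most $\prod_j(w_j+1)$ intervals, on each of which its output is constant. Consecutive indices require different outputs, so a correct procedure needs $2n+2$ intervals. This proves the lower bounds in items~1 and~2.

For item~3, fix the random choices of a procedure with $q$ checks. There are then at most $2^q$ intervals, and in each of them the number of correct outputs exceeds the number of wrong ones by at most one. For uniformly random $k$, the probability of success is thus at most $\frac12+\frac{2^q}{2(2n+2)}$. Averaging over the random choices, success with probability $2/3$ requires $2^q\geq(2n+2)/3$.\qed

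\section{Proofs of results in Section~\ref{Sec:NoRoles}}

\subsection{Upper bound}

\begin{lemma}[$*$]\label{Lem:Monotone}
If $\X'\subseteq\X\subseteq\DB$, then $\E^\X_i\cap\X'\subseteq\E^{\X'}_i$ for every $i$.
\end{lemma}

\begin{proof}
The case $i=0$ is clear. Assume the claim for $i$. Then every member of $\E^\X_i$ lies in $\E^{\X'}_i$ or outside $\X'$, so $\TB_{\X'}\models\mat(\E^{\X'}_i)\subs\mat(\E^\X_i)$. Let $\delta\in\E^\X_{i+1}\cap\X'$. Then $\delta\in\E^{\X'}_i$ and $\TB_\X\models\mat(\E^\X_i)\subs\lnot C_\delta$. Since $\TB_\X\subseteq\TB_{\X'}$, we obtain $\delta\in\E^{\X'}_{i+1}$.
\end{proof}

\begin{lemma}[$*$]\label{Lem:Algorithm}
In every pass of Algorithm~\ref{Alg:Ranking}, each set $\E_i$ computed equals $\E^\X_i$. The algorithm stops after at most $n^2$ checks, and its output satisfies $\E^\X_i=\{\delta\in\X\mid\ell(\delta)\geq i\}$ for all $i$, and $\E^\X_n=\emptyset$.
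\end{lemma}

\begin{proof}
The invariant is that $\delta\in\E^\X_{\ell(\delta)}$ for all $\delta\in\X$. It holds initially, and by Lemma~\ref{Lem:Monotone} it is preserved when $\X$ shrinks. Within a pass, suppose that $\E_i=\E^\X_i$. Every $\delta\in\E_i$ has $\ell(\delta)\geq i$. If $\ell(\delta)>i$, then $\delta\in\E^\X_{i+1}$ by the invariant. If $\ell(\delta)=i$, the algorithm raises $\ell(\delta)$ exactly when $\delta\in\E^\X_{i+1}$. So $\E_{i+1}=\E^\X_{i+1}$, and the invariant is maintained.

Each pass thus removes $\E^\X_\infty$, and every $\delta$ that survives it satisfies $\delta\in\E^\X_{\ell(\delta)}\setminus\E^\X_{\ell(\delta)+1}$. Every pass except the last removes a DCI. In the last pass $\E^\X_\infty=\emptyset$, so the sets $\E^\X_i$ decrease strictly until they are empty. This gives termination and the description of the output.

To count the checks, let $\X_t$ be the value of $\X$ after $t-1$ passes. If there is a pass $t$, then $|\X_t|\leq n-t+1$. We use two bounds on the level at the end of pass $t$.
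\begin{itemize}
\item If $\delta$ survives pass $t$, then $\ell(\delta)\leq|\X_{t+1}|-1$. Indeed, the sets $\E_i\setminus\E_{i+1}$ for $0\leq i\leq\ell(\delta)$ are non-empty and disjoint, and they consist of survivors.
\item If $\delta$ is removed in pass $t$, then $\ell(\delta)\leq|\X_t|$. This holds at the start of the pass, by the first bound or by initialisation. A check at level $i$ is made only if $\E_0\supsetneq\cdots\supsetneq\E_i\neq\emptyset$, and then $i+1\leq|\X_t|$.
\end{itemize}
The number of successful checks for $\delta$ is the final value of $\ell(\delta)$. There is one failed check for $\delta$ in each pass that it survives, and no other. If $\delta$ is removed in pass $t$, it accounts for at most $(t-1)+|\X_t|\leq n$ checks. If it survives the last pass $t$, then $\X_{t+1}=\X_t$, and it accounts for at most $t+|\X_t|-1\leq n$ checks. The total is at most $n^2$.
\end{proof}

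\begin{lemma}[$*$]\label{Lem:Materialise}
Let $(\X,\ell)$ be the output of Algorithm~\ref{Alg:Ranking}. For every concept $E$ and every $i\geq0$, $\rank(E)\leq i$ iff $E\sqcap\mat(\E^\X_i)$ is satisfiable w.r.t.\ $\TB_\X$.
\end{lemma}

\begin{proof}
For the only-if part, let $(\I,h)$ be a graded model of $\KB$, and let $\mathcal Y\subseteq\DB$ be such that $\I$ satisfies $\TB_{\mathcal Y}$. We show by induction on $k$ that
\begin{enumerate}
\item[(a)] for $\delta\in\E^{\mathcal Y}_k$, all instances of $C_\delta$ have grade at least $k$, and
\item[(b)] all objects of grade at most $k$ are in $\mat(\E^{\mathcal Y}_k)$.
\end{enumerate}
Statement (a) is trivial for $k=0$. For each $k$, (a) implies (b), since a violation would need a witness of grade less than $k$. Finally, (b) for $k$ implies (a) for $k+1$ by the definition of $\E^{\mathcal Y}_{k+1}$.

By (a), the antecedents of the DCIs in $\E^{\mathcal Y}_\infty$ are empty. So $\I$ also satisfies $\TB_{\mathcal Y'}$, where $\mathcal Y'=\mathcal Y\setminus\E^{\mathcal Y}_\infty$. Starting from $\TB_\DB=\TB$ and following the passes, we find that $\I$ satisfies $\TB_\X$. Now (b) for $\mathcal Y=\X$ and Lemma~\ref{Lem:RankMu} give the claim.

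For the if part, take a model of $\TB_\X$ with an instance $x$ of $E\sqcap\mat(\E^\X_i)$. For each $\delta\in\X$, take one with an instance $y_\delta$ of $C_\delta\sqcap\mat(\E^\X_{\ell(\delta)})$. It exists because $\delta\in\E^\X_{\ell(\delta)}\setminus\E^\X_{\ell(\delta)+1}$. In the disjoint union of these models, let $h(y)$ be the least $k$ such that $y$ is in $\mat(\E^\X_k)$. This is defined since $\E^\X_n=\emptyset$. If $y$ violates $\delta$, then $\delta\in\X$ because $\TB_\X$ holds, and $h(y)>\ell(\delta)\geq h(y_\delta)$. So we have a graded model of $\KB$ with $h(x)\leq i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:QuadUpper}]
Run Algorithm~\ref{Alg:Ranking}, which makes at most $n^2$ checks by Lemma~\ref{Lem:Algorithm}. By Lemma~\ref{Lem:Materialise}, binary search finds $i=\min(\rank(C),n)$ with $\lceil\log_2(n+1)\rceil$ checks. Return the answer to the check $\TB_\X\models C\sqcap\mat(\E^\X_i)\subs D$. It succeeds iff $\rank(C\sqcap\lnot D)>i$. Whether $\rank(C)$ is finite or infinite, Lemma~\ref{Lem:Criterion} shows that this is equivalent to $\KB\rat C\dsubs D$. No check contains a new name.
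\end{proof}

\subsection{Lower bound}

Let $m=\lfloor n/17\rfloor\geq2$ and $\DB=\{A_j\dsubs B_j\mid1\leq j\leq n\}$, and let the query $\alpha$ be $A_1\sqcup\cdots\sqcup A_n\dsubs\bot$. Write $M_k$ for $\forall r.\lnot A_k$. The TBox $\BB$ contains the definitions
\[
Z_{k-1,0}\equiv\top,\qquad Z_{0,c}\equiv\bot,\qquad Z_{k,c}\equiv Z_{k-1,c}\sqcup(Z_{k-1,c-1}\sqcap M_k)
\]
for $1\leq k\leq n$ and $1\leq c\leq m$. Thus $Z_{n,m}$ holds of the objects that are in at least $m$ of $M_1,\ldots,M_n$. In addition, for all distinct $j,k\in\{1,\ldots,n\}$, it contains
\[
B_j\subs\lnot Z_{n,m},\qquad B_j\sqcap B_k\subs\bot,\qquad\top\subs\forall r.\lnot B_j.
\]
For a sequence $\sigma=(\sigma_1,\ldots,\sigma_l)$ of distinct indices from $\{1,\ldots,n\}$, put
\[
\TB_\sigma=\BB\cup\{B_{\sigma_t}\sqcap M_{\sigma_1}\sqcap\cdots\sqcap M_{\sigma_{t-1}}\subs\bot\mid1\leq t\leq l\}.
\]
These TBoxes have size $O(n^2)$. They all have the same signature $\Sigma$, whose only role name is $r$.

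\begin{lemma}[$*$]\label{Lem:YesNo}
If $\sigma$ has length $m$, then $\TB_\sigma\cup\DB\rat\alpha$. If $\sigma$ has length $m-1$, then $\TB_\sigma\cup\DB\nrat\alpha$.
\end{lemma}

\begin{proof}
In a graded model, if $B_j$ is empty then so is $A_j$, since an instance of $A_j$ of least grade must be in $B_j$. And if $A_j$ is empty, then $M_j$ holds everywhere. By induction on $t$, it follows that in every graded model of $\TB_\sigma\cup\DB$ each $B_{\sigma_t}$ is empty and each $M_{\sigma_t}$ holds everywhere. If $\sigma$ has length $m$, then $Z_{n,m}$ holds everywhere. Hence all $B_j$ and all $A_j$ are empty, and the antecedent of $\alpha$ has infinite rank.

Now let $\sigma$ have length $m-1$, and let $J\neq\emptyset$ be the set of indices not in $\sigma$. Take objects $x_j$ of grade $0$, for $j\in J$, and an object $z$ of grade $1$. For $j\in J$, interpret $A_j$ as $\{x_j,z\}$ and $B_j$ as $\{x_j\}$. Leave the other $A_j$ and $B_j$ empty, interpret $r$ as $\{(x_j,z)\mid j\in J\}$, and interpret the $Z_{k,c}$ by their definitions. Each $x_j$ is in exactly $m-1$ of the $M_k$, so $\TB_\sigma$ holds. Only $z$ violates any DCI, and the $x_j$ are its witnesses. The antecedent of $\alpha$ therefore has rank $0$, and $\alpha$ is not entailed.
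\end{proof}

Let $x$ be an object in a model of $\BB$. Its \emph{profile} is \emph{blank} if $x$ is in no $B_j$. Otherwise its profile is the pair $(j,Y)$, where $j$ is the unique index such that $x$ is in $B_j$, and $Y$ is the set of those $k$ such that $x$ is in $M_k$. Note that $|Y|<m$. The pair $(j,Y)$ is \emph{$\sigma$-blocked} if, for some $t$, we have $j=\sigma_t$ and $\sigma_1,\ldots,\sigma_{t-1}\in Y$. The blank profile is never blocked. Thus the GCIs in $\TB_\sigma\setminus\BB$ all hold at $x$ iff the profile of $x$ is not $\sigma$-blocked.

\begin{lemma}[$*$]\label{Lem:Profiles}
Let $\SB$, $E$ and $F$ be in \ALC\ and contain no role name other than $r$. Let $\Pi$ be the set of profiles of instances of $E\sqcap\lnot F$ in models of $\BB\cup\SB$. Then, for every $\sigma$, we have $\TB_\sigma\cup\SB\models E\subs F$ iff every profile in $\Pi$ is $\sigma$-blocked.
\end{lemma}

\begin{proof}
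An instance of $E\sqcap\lnot F$ in a model of $\TB_\sigma\cup\SB$ has a profile that is in $\Pi$ and is not blocked. Conversely, let $x$ be an instance of $E\sqcap\lnot F$ in a model of $\BB\cup\SB$, and suppose that its profile is not blocked. Restrict the model to $x$ and the objects reachable from $x$ along $r$. This preserves membership in all \ALC\ concepts whose only role name is $r$. Every remaining object other than $x$ is an $r$-successor, so its profile is blank. The restriction is therefore a model of $\TB_\sigma\cup\SB$ in which $E\subs F$ fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:QuadLower}]
Choose a sequence $\pi$ of $m$ distinct indices uniformly at random, and let $\pi^-$ be $\pi$ without its last entry. Let $\TB$ be $\TB_\pi$ or $\TB_{\pi^-}$ with equal probability. Consider a deterministic role-preserving strategy, not necessarily correct, that always stops after at most $m^2$ checks. We show that it succeeds with probability less than $2/3$. By averaging over the random choices, this also proves the theorem for randomised procedures.

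\smallskip\noindent\emph{Simulation.} We answer the checks while maintaining a known prefix of $\pi$, which is initially empty. Given a check, form the finite set $\Pi$ of Lemma~\ref{Lem:Profiles}, which depends only on the check. If $\Pi$ contains the blank profile, answer no. Otherwise go through the pairs $(j,Y)\in\Pi$ in a fixed order.
\begin{itemize}
\item If $j$ is in the known prefix, then the prefix determines whether $(j,Y)$ is $\pi$-blocked.
\item If not, make a \emph{probe}, which reveals whether $(j,Y)$ is $\pi$-blocked. If it is, the probe is a \emph{hit}, and the known prefix is extended up to and including $j$.
\end{itemize}
At the first pair that is not blocked, stop and answer no. If there is no such pair, answer yes. If all of $\pi$ ever becomes known, abandon the simulation and call $\pi$ \emph{exposed}.

A pair can be $\pi$-blocked without being $\pi^-$-blocked only if $j=\pi_m$, and examining such a pair exposes $\pi$. So if $\pi$ is not exposed, the simulated answers are the correct ones both for $\TB_\pi$ and for $\TB_{\pi^-}$. By Lemma~\ref{Lem:YesNo}, the strategy is then wrong on one of the two. Its probability of success is thus at most $(1+\varepsilon)/2$, where $\varepsilon$ is the probability that $\pi$ is exposed.

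\smallskip\noindent\emph{Counting.} Each check causes at most one probe that is not a hit, and there are at most $m$ hits. So there are at most $m^2+m$ probes. Suppose that $\pi$ is exposed after $k$ hits. The hits divide $\pi$ into $k$ non-empty segments. The segment revealed by a hit $(j,Y)$ ends with $j$, and its other entries lie in $Y$. Record the following data:
\begin{itemize}
\item which probes are hits, for which there are at most $\binom{m^2+m}{k}$ possibilities;
\item the lengths of the segments, for which there are at most $2^{m-1}$ possibilities;
\item for each of the $m-k$ entries that do not end a segment, its position in the increasing enumeration of the relevant set $Y$, for which there are at most $m^{m-k}$ possibilities in all.
\end{itemize}
These data allow us to replay the simulation, so they determine $\pi$. The number of exposed sequences is therefore at most
\[
\sum_{k=1}^{m}\frac{(m^2+m)^k}{k!}\,2^{m-1}m^{m-k}
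\;=\;2^{m-1}m^m\sum_{k=1}^{m}\frac{(m+1)^k}{k!}
\;\leq\;2^{m-1}m^m e^{m+1}.
\]
There are at least $(n-m)^m\geq(16m)^m$ sequences altogether. Since $m\geq2$,
\[
\varepsilon\leq\frac e2\Bigl(\frac e8\Bigr)^m\leq\frac{e^3}{128}<\frac13,
\]
and the probability of success is less than $2/3$.
\end{proof}

\section{Proofs of results in Section~\ref{Sec:One}}

Let $\SB$ and $G_0,\ldots,G_n$ be as in Lemma~\ref{Lem:Dual}. At linear cost, we may assume that $\SB=\{\top\subs G\}$ and that $G,G_0,\ldots,G_n$ are in negation normal form. Let $\Gamma=\{E_1,\ldots,E_m\}$ be the set of their subconcepts.

A \emph{Hintikka set} is a set $x\subseteq\Gamma$ that contains $G$, contains neither $\bot$ nor a pair $A,\lnot A$, contains both conjuncts of each of its conjunctions, and contains a disjunct of each of its disjunctions. For an existential restriction $e=\exists r.E$ in $x$, put
\[
\mathsf{succ}(x,e)=\{E\}\cup\{F\mid\forall r.F\in x\}.
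\]
Let $U_{-1}=\emptyset$. For $k\geq0$, let $U_k$ consist of those $q\subseteq\Gamma$ such that every Hintikka set $x\supseteq q$ contains an existential restriction $e$ with $\mathsf{succ}(x,e)\in U_{k-1}$. The sets $U_k$ increase with $k$, and the sequence is constant once two consecutive terms agree. As $\Gamma$ has $2^m$ subsets, $U_\kappa=U_{\kappa+1}$ for $\kappa=2^m-1$.

\begin{lemma}[$*$]\label{Lem:Elimination}
For $q\subseteq\Gamma$, the concept $\bigsqcap q$ is unsatisfiable w.r.t.\ $\SB$ iff $q\in U_\kappa$.
\end{lemma}

\begin{proof}
Suppose that an object in a model of $\SB$ satisfies all members of $q$. The members of $\Gamma$ that it satisfies form a Hintikka set $x\supseteq q$, and all the sets $\mathsf{succ}(x,e)$ are satisfiable. By induction on $k$, no satisfiable set is in $U_k$.

Conversely, let $\Delta^\I$ consist of the Hintikka sets $x$ such that $\mathsf{succ}(x,e)\notin U_\kappa$ for all existential restrictions $e\in x$. Since $U_\kappa=U_{\kappa+1}$, every subset of $\Gamma$ that is not in $U_\kappa$ is contained in a member of $\Delta^\I$. Put $A^\I=\{x\mid A\in x\}$, and let $(x,x')\in r^\I$ iff $F\in x'$ for every $\forall r.F\in x$. Induction on $E$ shows that $E\in x$ implies $x\in E^\I$. For an existential restriction $e$, the required successor is any member of $\Delta^\I$ containing $\mathsf{succ}(x,e)$. So if $q\notin U_\kappa$, then $\I$ is a model of $\SB$ with an instance of $\bigsqcap q$.
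\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:Dual}]
We construct a TBox whose models certify membership in the sets $U_k$. Take new concept names $Q_j$, $X_j$, $Y_j$ and $K_j$ for $1\leq j\leq m$. At any object, the first three families describe subsets $q$, $x$ and $y$ of $\Gamma$; for instance, $E_j\in q$ iff $Q_j$ holds. The fourth describes a number $k\in\{0,\ldots,\kappa\}$ in binary. Consider a Boolean circuit on these $4m$ inputs with the following outputs:
\begin{itemize}
\item $\mathsf{Init}$, which holds iff $q$ is a singleton and $k=\kappa$;
\item $\mathsf{Hin}$, which holds iff $x$ is a Hintikka set and $q\subseteq x$;
\item $\mathsf{Move}$, which holds iff $k>0$ and $y=\{e\}$ for an existential restriction $e\in x$;
\item $Q'_j$ and $K'_j$, which describe $\mathsf{succ}(x,e)$ and $k-1$ whenever $\mathsf{Move}$ holds.
\end{itemize}
There is such a circuit with $O(m)$ gates of fan-in at most two. Testing for a singleton and subtracting one each take a single scan of $m$ bits. The conditions relating $x$ to $\Gamma$, $q$ and $y$ take a constant number of gates per member of $\Gamma$. For $\mathsf{succ}$, first compute, for each role name $r$ in $\Gamma$, the disjunction $R_r$ of those $Y_j$ for which $E_j$ is an existential restriction on $r$. Then $Q'_l$ is the disjunction of all $Y_j$ with $E_j$ of the form $\exists r.E_l$ and all $X_j\wedge R_r$ with $E_j$ of the form $\forall r.E_l$. Each $j$ contributes to at most one $R_r$ and at most one $Q'_l$.

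Give every gate a new concept name, and put its defining equivalence in $\SB^d$. Take further new concept names $P_0,\ldots,P_m,F_1,\ldots,F_m$ and new role names $u,v$. For $1\leq j\leq m$, $L\in\{X_j,\lnot X_j\}$ and $Z\in\{Q_j,K_j\}$, add
\begin{gather}
P_{j-1}\subs\exists u.(P_j\sqcap F_j\sqcap L),\qquad F_j\sqcap L\subs\forall u.(F_j\sqcap L),\label{Eq:Branch}\\
Z\subs\forall u.Z,\qquad\lnot Z\subs\forall u.\lnot Z,\label{Eq:Keep}\\
P_m\sqcap\mathsf{Hin}\subs\mathsf{Move}\sqcap\exists v.P_0,\label{Eq:Move}\\
Z'\subs\forall v.Z,\qquad\lnot Z'\subs\forall v.\lnot Z.\label{Eq:Next}
\end{gather}
Let $N_i=P_0\sqcap\mathsf{Init}\sqcap Q_j$, where $E_j=G_i$. The total size is $O(m+n)$, and the construction takes polynomial time. By Lemma~\ref{Lem:Elimination}, it remains to show that $N_i$ is satisfiable w.r.t.\ $\SB^d$ iff $\{G_i\}\in U_\kappa$.

For the only-if part, we show by induction on $k$ that if an instance of $P_0$ in a model of $\SB^d$ has values $q$ and $k$, then $q\in U_k$. Let $x\supseteq q$ be a Hintikka set. Using~\eqref{Eq:Branch}, follow $m$ edges of $u$, choosing $L=X_j$ at step $j$ if $E_j\in x$ and $L=\lnot X_j$ otherwise. By~\eqref{Eq:Branch} and~\eqref{Eq:Keep}, we arrive at an instance of $P_m$ with values $q$, $k$ and $x$. It satisfies $\mathsf{Hin}$. By~\eqref{Eq:Move} and~\eqref{Eq:Next}, we have $k>0$, and there is an instance of $P_0$ with values $\mathsf{succ}(x,e)$ and $k-1$ for some existential restriction $e\in x$. By the induction hypothesis, $\mathsf{succ}(x,e)\in U_{k-1}$. Hence $q\in U_k$. For $k=0$, the same argument shows that no Hintikka set contains $q$, so $q\in U_0$.

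For the if part, take as objects all tuples $(q,k,j,x)$ with $0\leq k\leq\kappa$, $q\in U_k$, $0\leq j\leq m$ and $x\subseteq\{E_1,\ldots,E_j\}$. Such an object has the values $q$, $k$ and $x$. Among the names $P_l$ and $F_l$, it satisfies exactly $P_j$ and $F_1,\ldots,F_j$. If $j<m$, its $u$-successors are $(q,k,j+1,x)$ and $(q,k,j+1,x\cup\{E_{j+1}\})$. If $j=m$ and $x$ is a Hintikka set containing $q$, choose $e\in x$ with $\mathsf{succ}(x,e)\in U_{k-1}$; this forces $k>0$. In that case set $y=\{e\}$, and give the object the $v$-successor $(\mathsf{succ}(x,e),k-1,0,\emptyset)$. In all other cases set $y=\emptyset$. There are no other edges, and the gate names are interpreted by their definitions. Then \eqref{Eq:Branch}--\eqref{Eq:Next} hold at every object. If $\{G_i\}\in U_\kappa$, the tuple $(\{G_i\},\kappa,0,\emptyset)$ is an object, and it is an instance of $N_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:One}]
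All new names are chosen outside $\KB$, $C$ and $D$. Let $\SB$ be $\KB^\sharp$ together with the following definitions of new concept names:
\[
\hat C\equiv C,\qquad\hat H_{-1}\equiv\bot,\qquad\hat H_i\equiv\forall s.\hat H_{i-1}\quad(0\leq i\leq n).
\]
Apply Lemma~\ref{Lem:Dual} to $\SB$ and the concepts $G_i=\hat C\sqcap\hat H_{i-1}$ for $0\leq i\leq n$, and put
\[
\TB'=\SB\cup\SB^d,\qquad N=\bigsqcup_{i=0}^{n}(\hat H_i\sqcap N_i).
\]
Each $G_i$ has constant size, so the total size is $O(\|\KB\|+\|C\|)$.

We claim that $C\sqcap\lnot D\sqcap\hat H_i\sqcap N_i$ is satisfiable w.r.t.\ $\TB'$ iff $C\sqcap\lnot D\sqcap\hat H_i$ is satisfiable w.r.t.\ $\SB$ and $N_i$ is satisfiable w.r.t.\ $\SB^d$. The only-if part is immediate. For the if part, note that the two satisfiability problems have disjoint signatures, and take the Cartesian product of the domains of two models witnessing them. Evaluate each concept name in the coordinate of its own signature. Let each role act on its own coordinate and keep the other fixed. By induction, an \ALC\ concept over either signature holds of a pair iff it holds of the corresponding coordinate. This proves the claim.

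By the claim, Theorem~\ref{Thm:Translation} and Lemma~\ref{Lem:Dual}, we have $\TB'\not\models C\sqcap N\subs D$ iff
\[
\rank(C\sqcap\lnot D)\leq i\leq\rank(C)\quad\text{for some }i\in\{0,\ldots,n\}.
\]
Finite ranks are at most $n$, so by Lemma~\ref{Lem:Criterion} this holds iff $\KB\nrat C\dsubs D$.
\end{proof}

\end{document}
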